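\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\mse}{MeanSE}
\DeclareMathOperator{\maxerr}{MaxSE}
\renewcommand\vec{\mathbf}
\newcommand{\norm}[1]{\| #1 \|}

\begin{document}

\title{Streaming Private Continual Counting via\\ a Random Walk on a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{continual counting}, the running sum of a stream of $n$ bits must be published after every step under differential privacy.
The square-root factorization of the counting matrix solves this problem with nearly optimal error, but generating its noise takes linear space.
Andersson and Pagh proved that space and time $O_\xi(\sqrt{n}\log n)$ per output suffice to match its mean and maximum squared error within a factor $1+\xi$.
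We give a short, elementary proof of their theorem, with the bound improved to $O(\sqrt{n\log(2/\xi)})$.
The entries of the square root are the return probabilities of a random walk on the integers, and we run the same walk on a cycle instead.
The resulting left factor can be applied with one memory cell per vertex, its entries barely increase, and the entries of the right factor can only decrease.
The argument needs no matrix perturbation bounds, operator norms or approximation theory, and it extends to counting with momentum and weight decay.
\end{abstract}

\section{Introduction}

\emph{Differential privacy}~\cite{DMNS06} limits what a published statistic can reveal about any one individual.
When the data arrive over time, the guarantee has to cover the whole sequence of publications.
The basic example is \emph{continual counting}~\cite{DNPR10,CSS11}: bits $\vec{x}_1,\dots,\vec{x}_n$ are revealed one by one, and after the $t$\textsuperscript{th} bit an estimate of $\vec{x}_1+\dots+\vec{x}_t$ is due.
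In matrix terms the target is $A\vec{x}$, where $A$ is the lower-triangular all-1s matrix.

A \emph{factorization mechanism}~\cite{LMHMR15} writes $A=LR$ and publishes $A\vec{x}+L\vec{z}$ for a Gaussian vector $\vec{z}$ whose scale is set by $R$.
Taking both factors to be the \emph{Bennett matrix} $B=\sqrt{A}$~\cite{Bennett77} gives the best possible leading constant in the error~\cite{FHU23,HUU23}.
Unfortunately, producing $B\vec{z}$ one entry at a time requires $\Omega(n)$ memory cells~\cite{AY25}.
This is prohibitive in private learning, where each cell holds a vector as large as the model.
Andersson and Pagh~\cite{AP25} and, independently, Dvijotham, McMahan, Pillutla, Steinke, and Thakurta~\cite{DMPST24} showed that sublinear space is possible if a slightly larger error is accepted.
The purpose of this paper is to give a simple reason why.

\subsection{Our contributions}

We measure space in the model of~\cite{AP25}.

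\begin{definition}[Space complexity]
A \emph{linear streaming algorithm} for a lower-triangular $L\in\R^{n\times n}$ keeps a state in $\R^q$.
In step $t$ it reads $\vec{z}_t$, and computes its next state and the output $(L\vec{z})_t$ as linear functions of $\vec{z}_t$ and its current state.
The least $q$ admitting such an algorithm is the \emph{space complexity} of $L$.
\end{definition}

Our contribution is a new proof of the following statement, in which $\mse$ and $\maxerr$ are the mean and maximum squared error (see Section~\ref{sec:mechanisms}).

\begin{theorem}\label{thm:main}
For $n\geq 1$ and $\xi\in(0,1)$, put $m=\lceil\sqrt{2n\ln(7/\xi)}\,\rceil$.
There are lower-triangular Toeplitz matrices $\hat{L},\hat{R}\in\R^{n\times n}$ with $\hat{L}\hat{R}=B^2$ such that:
\begin{itemize}
\item $\mse(\hat{L},\hat{R})\leq(1+\xi)\mse(B,B)$ and $\maxerr(\hat{L},\hat{R})\leq(1+\xi)\maxerr(B,B)$.
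\item The space complexity of $\hat{L}$ is at most $m$.
\item For every $\vec{z}\in\R^n$, the entries of $\hat{L}\vec{z}$ can be streamed in time $O(m)$ each.
\end{itemize}
\end{theorem}

This contains the main theorem of Andersson and Pagh~\cite[Theorem~1]{AP25}, which has $O_\xi(\sqrt{n}\log n)$ in place of $m$ and assumes random access to $B$.
Our algorithm never looks at $B$.
Both error bounds are consequences of the \emph{entrywise} inequalities
\begin{equation}\label{eq:sandwich}
0\leq\hat{R}\leq B\leq\hat{L}\leq(1+\xi/3)B .
\end{equation}
The same construction recovers the error, space and time bounds of~\cite[Theorem~3]{AP25} for momentum and weight decay, again without the factor $\log n$ (Theorem~\ref{thm:momentum}).

\subsection{Sketch of technical ideas}

Consider a random walk started at $0$.
Splitting its paths according to their last visit to $0$ gives a factorization $A=LR$, where $L$ holds the probabilities of \emph{being at} $0$ after $k$ steps and $R$ holds the probabilities of \emph{not having returned} to $0$ within $k$ steps.
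For the lazy walk on the integers, both factors equal~$B$.

Now wrap the integers around a cycle of length $m$.
The walk has only $m$ states, so $L$ can be applied in space $m$.
Avoiding $0$ has become harder, so $R$ decreases.
Being at $0$ has become easier, but only for paths that go around the whole cycle, and these are rare once $m$ is a large enough multiple of $\sqrt{n}$.
These observations are the entire proof, which occupies Sections~\ref{sec:walk}--\ref{sec:stream}.

\subsection{Limitations}

Our aim is a simple proof, and the space bound is weaker than the polylogarithmic one in~\cite{DMPST24}.
The argument is also specific to $B$ and matrices built from it.
Our $\hat{L}$ is not a binned matrix, and we do not reprove the guarantee that~\cite[Theorem~2]{AP25} gives for the binning algorithm on general monotone ratio matrices.

\subsection{Related work}

We know of two earlier routes to the main theorem of~\cite{AP25}.
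Andersson and Pagh round $B$ to a matrix $\hat{L}$ whose rows are piecewise constant, and set $\hat{R}=\hat{L}^{-1}A$.
Their proof analyzes a greedy procedure for merging intervals, develops perturbation bounds to control $\hat{R}$, and estimates the operator norms of $B$ and $B^{-1}$.
Henzinger, Kalinin, and Upadhyay~\cite{HKU25} later adapted this scheme to the group algebra factorization, with space $O_\xi(\sqrt{n}\log^{3/2}n)$.

Dvijotham et al.~\cite{DMPST24} construct a rational approximation of $\sqrt{1-x}$ on the complex unit disc, and pass to the coefficients of both factors through a weighted Parseval identity.
They obtain space $O(\log^2 n)$.
Their theorem is stated for the maximum error, but it rests on an $\ell_2$ bound on the coefficients that controls the mean error too.
They also give a recursive, non-square factorization with space $\tilde{O}(\log n)$.

On both routes it takes a quantitative argument to show that the right factor has not grown much.
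In our proof this step is the inclusion of one event in another, and the only estimate left concerns a ratio of two binomial coefficients.

The ingredients we use are not new.
The last-visit decomposition, and the equality of return and no-return probabilities on the line, are classical; see Feller~\cite[Chapters III and XIII]{Feller68}.
Algorithm~\ref{alg:ring} is an instance of the \emph{buffered linear Toeplitz} recursion of~\cite{DMPST24}.
Its coefficients can be written as $\frac1m\sum_{j=0}^{m-1}\cos^{2k}(\pi j/m)$, which is the trapezoid rule for Wallis' integral, although we will not need this.
Right factors that lie entrywise below $B$ also occur in the banded square root of Kalinin and Lampert~\cite{KL24}.
What appears to be new is to read both factors off a finite random walk, and to obtain~\eqref{eq:sandwich} by comparing it with the walk on the line.

\section{Introducing the problem}

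\subsection{Preliminaries}

Inequalities between matrices are meant entrywise.
For a sequence $a=(a_0,a_1,\dots)$, let $T(a)\in\R^{n\times n}$ be the lower-triangular Toeplitz matrix with $T(a)_{i,j}=a_{i-j}$ for $i\geq j$.
These matrices multiply by convolution: $T(a)T(a')=T(c)$ with $c_k=\sum_{j=0}^k a_ja'_{k-j}$.
In particular they commute.
As in~\cite{AP25}, a real number occupies one memory cell and an arithmetic operation takes constant time.

\subsection{Factorization mechanisms}\label{sec:mechanisms}

Write $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{\cdot}_{2\to\infty}$ and $\norm{\cdot}_{1\to2}$ for the largest $\ell_2$-norm of a row and of a column, respectively.
Flipping one bit of $\vec{x}$ moves $R\vec{x}$ by at most $\norm{R}_{1\to2}$.
Hence $L(R\vec{x}+\vec{z})$ is $(\varepsilon,\delta)$-differentially private when the entries of $\vec{z}$ are independent centered Gaussians of variance $C\norm{R}_{1\to2}^2$, where $C$ depends only on $\varepsilon$ and $\delta$~\cite{DR14}.
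The average and the largest variance of the $n$ outputs are
\begin{align*}
\mse(L,R)&=\tfrac{C}{n}\,\norm{L}_F^2\,\norm{R}_{1\to2}^2,\\
\maxerr(L,R)&=C\,\norm{L}_{2\to\infty}^2\,\norm{R}_{1\to2}^2 .
\end{align*}
These two formulas are all that we need from privacy.

\subsection{The square-root factorization}

The Bennett matrix is $B=T(b)$ with $b_k=4^{-k}\binom{2k}{k}$.
It has unit diagonal and is therefore invertible.
Squaring the binomial series $\sum_k b_kx^k=(1-x)^{-1/2}$ shows that $B^2=A$.

\section{Approximation by wrapping}

\subsection{Random walks factor the counting matrix}\label{sec:walk}

Let $X_0=0,X_1,X_2,\dots$ be the random walk on $\Z$ whose independent steps are $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.
Then $X_k+k$ is distributed as the number of heads in $2k$ fair coin flips, so
\begin{equation}\label{eq:binomial}
\Pr[X_k=j]=4^{-k}\binom{2k}{k+j},\qquad \Pr[X_k=0]=b_k .
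\end{equation}

\begin{definition}[Wrapped factors]
For an integer $m\geq0$, let $L_m=T(\ell)$ and $R_m=T(r)$, where
\[
\ell_k=\Pr[X_k\in m\Z],\qquad r_k=\Pr[X_1,\dots,X_k\notin m\Z].
\]
In particular $\ell_0=r_0=1$.
\end{definition}

For $m\geq1$, a visit to $m\Z$ is a visit to $0$ on the cycle $\Z/m\Z$.
The case $m=0$, where $m\Z=\{0\}$, is the walk on the line.

\begin{lemma}\label{lem:factor}
For every $m\geq0$ we have $L_mR_m=A$ and $0\leq R_m\leq B$.
\end{lemma}
\begin{proof}
Fix $k\geq 0$.
The last visit to $m\Z$ among the times $0,\dots,k$ is at time $j$ exactly when $X_j\in m\Z$ and $X_{j+i}-X_j\notin m\Z$ for $i=1,\dots,k-j$.
The steps are independent and identically distributed, so this has probability $\ell_jr_{k-j}$.
Since $X_0\in m\Z$, there is always a last visit.
Thus $\sum_{j=0}^k\ell_jr_{k-j}=1$, that is, $L_mR_m=A$.

By~\eqref{eq:binomial} we have $L_0=B$, and hence $R_0=B^{-1}A=B$.
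A path that avoids $m\Z$ also avoids $0$, so $0\leq R_m\leq R_0=B$.
\end{proof}

\subsection{Wrapping barely changes the left factor}

\begin{lemma}\label{lem:left}
If $\xi\in(0,1)$ and $m\geq\sqrt{2n\ln(7/\xi)}$, then $B\leq L_m\leq(1+\xi/3)B$.
\end{lemma}
\begin{proof}
Let $0\leq k<n$.
For $1\leq j\leq k$, equation~\eqref{eq:binomial} and $k+i\leq2n$ give
\[
\frac{\Pr[X_k=j]}{b_k}=\prod_{i=1}^{j}\Big(1-\frac{j}{k+i}\Big)\leq e^{-j^2/(2n)},
\]
and for $j>k$ the probability is zero.
When $j=hm$ for an integer $h\geq1$, the right-hand side is at most $(\xi/7)^h$.
As the walk is symmetric,
\[
1\leq\frac{\ell_k}{b_k}\leq1+2\sum_{h\geq1}\Big(\frac{\xi}{7}\Big)^h=1+\frac{2\xi}{7-\xi}\leq1+\frac{\xi}{3}.\qedhere
\]
\end{proof}

\subsection{Wrapped matrices need little space and time}\label{sec:stream}

Index the coordinates of $\R^m$ by $\Z/m\Z$, let $\vec{e}_0$ be the unit vector at $0$, and let $W$ be the transition matrix of the walk on the cycle:
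\[
(W\vec{s})_a=\tfrac14\vec{s}_{a-1}+\tfrac12\vec{s}_a+\tfrac14\vec{s}_{a+1}.
\]
Algorithm~\ref{alg:ring} keeps a ring of $m$ numbers.
In each step it averages every cell with its neighbors, adds the new input to cell $0$, and reports that cell.

\begin{algorithm}[ht]
\caption{Streaming multiplication by $L_m$}\label{alg:ring}
\begin{algorithmic}[1]
\STATE $\vec{s}\gets\vec{0}\in\R^m$
\FOR{$t=1$ {\bfseries to} $n$}
\STATE $\vec{s}\gets W\vec{s}+\vec{z}_t\vec{e}_0$
\STATE {\bfseries output} $\vec{s}_0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stream}
For $m\geq1$, Algorithm~\ref{alg:ring} is a linear streaming algorithm for $L_m$ with state in $\R^m$ and time $O(m)$ per output.
\end{lemma}
\begin{proof}
After step $t$ the state is $\sum_{j=1}^t\vec{z}_jW^{t-j}\vec{e}_0$.
The vector $W^k\vec{e}_0$ is the distribution of $X_k\bmod m$, so its coordinate $0$ equals $\ell_k$.
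The output is therefore $\sum_{j=1}^t\ell_{t-j}\vec{z}_j=(L_m\vec{z})_t$.
Each step is linear and uses $O(1)$ operations per cell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\hat{L}=L_m$ and $\hat{R}=R_m$.
Lemmas~\ref{lem:factor} and~\ref{lem:left} give $\hat{L}\hat{R}=A=B^2$ and~\eqref{eq:sandwich}.
Thus $\norm{\hat{R}}_{1\to2}\leq\norm{B}_{1\to2}$, and the squared norm of each row of $\hat{L}$ is at most $(1+\xi/3)^2\leq1+\xi$ times that of the same row of $B$.
This proves both error bounds.
Lemma~\ref{lem:stream} gives the bounds on space and time.
\end{proof}

\subsection{Application to momentum and weight decay}

This subsection is an extension and is not used for Theorem~\ref{thm:main}.
Fix a weight decay $\alpha$ and a momentum $\beta$ with $0\leq\beta<\alpha\leq1$.
For $M=T(a)$ and $\omega\geq 0$, with the convention $0^0=1$, define
\[
M^{(\omega)}=T\big((\omega^ka_k)_{k\geq0}\big),\qquad\Phi(M)=M^{(\alpha)}M^{(\beta)}.
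\]
The convolution formula shows that $\Phi(MM')=\Phi(M)\Phi(M')$, and that $0\leq M\leq cM'$ implies $0\leq\Phi(M)\leq c^2\Phi(M')$.
Gradient descent with these parameters has the query matrix $A_{\alpha,\beta}=\Phi(A)$, whose square root is $B_{\alpha,\beta}=\Phi(B)$~\cite{KL24}.

\begin{theorem}\label{thm:momentum}
For every $\xi\in(0,1)$ there is a lower-triangular Toeplitz factorization $\hat{L}\hat{R}=A_{\alpha,\beta}$ such that:
\begin{itemize}
\item Its mean and maximum squared errors are at most $1+\xi$ times those of $(B_{\alpha,\beta},B_{\alpha,\beta})$.
\item The space complexity of $\hat{L}$ and the time per entry of $\hat{L}\vec{z}$ are $O(\sqrt{n\log(2/\xi)})$ if $\alpha=1$, and $O_{\alpha,\xi}(1)$ if $\alpha<1$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\hat{L}=\Phi(L_m)$ and $\hat{R}=\Phi(R_m)$, with $m\geq1$ chosen below.
By Lemma~\ref{lem:factor}, $\hat{L}\hat{R}=A_{\alpha,\beta}$ and $0\leq\hat{R}\leq B_{\alpha,\beta}$.
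With $\omega W$ in place of $W$, Algorithm~\ref{alg:ring} applies $L_m^{(\omega)}$.
Feeding the output of one such ring into another applies $\hat{L}$ in space $2m$ and time $O(m)$ per output.
It remains to make each squared row norm of $\hat{L}$ at most $1+\xi$ times that of $B_{\alpha,\beta}$.

If $\alpha=1$, take $m=\lceil\sqrt{2n\ln(21/\xi)}\,\rceil$.
Lemma~\ref{lem:left}, applied with $\xi/3$, gives
\[
0\leq\hat{L}\leq(1+\xi/9)^2B_{\alpha,\beta}\leq(1+\xi/3)B_{\alpha,\beta},
\]
which suffices as before.

If $\alpha<1$, take the least $m\geq 1$ with $\sum_{k\geq m}(k+1)^2\alpha^{2k}\leq\xi$.
The $k$\textsuperscript{th} subdiagonal of $\hat{L}$ is $\sum_{i=0}^k\alpha^{k-i}\beta^i\ell_{k-i}\ell_i$, which lies between $0$ and $(k+1)\alpha^k$.
For $k<m$ it equals that of $B_{\alpha,\beta}$, because $|X_i|\leq i$ forces $\ell_i=b_i$ for $i<m$.
So each squared row norm grows by at most $\xi$.
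This suffices, since $B_{\alpha,\beta}$ has unit diagonal and its rows therefore have norm at least $1$.
\end{proof}

\section{Conclusion and discussion}

The square-root factorization is the last-visit decomposition of a random walk on the line.
Moving the walk to a cycle of length $O_\xi(\sqrt{n})$ makes it streamable, does not increase its sensitivity, and raises the variance of every individual output by a factor of at most $1+\xi$.

The identity $LR=A$ and the streaming algorithm work equally well for any finite Markov chain with a marked starting state.
The cycle needs about $\sqrt{n}$ vertices because that is how far the walk travels in $n$ steps.
It would be interesting to find a chain that tracks large distances more coarsely and reaches the polylogarithmic space of~\cite{DMPST24} by a comparison as short as the one given here.

\end{document}
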